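# Graph Classification via Wasserstein References: An Exponential Separation from Global Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference distribution layers classify a graph by comparing its node embeddings with learned point clouds. They are motivated by the belief that global pooling discards information. Sufficiently wide pooling is universal, so the real question is how much pooling is needed to imitate such a layer. For the maximum mean discrepancy and $K$ classes, $K-1$ averaged channels suffice. For the Wasserstein distance, we prove that no constant number of pooling rounds of polynomial width suffices. We exhibit two explicit references of size $m$ with the following property. Every network with $r$ rounds of global pooling and width at most $\exp(c_r m^{2/4^r})$ computes identical pooled vectors on two graphs that the references place in opposite classes, with almost the largest possible margin. The node maps may be any continuous functions, the classifier is arbitrary, and arithmetic is exact. At polynomial width, $\Omega(\log\log m)$ rounds are necessary and $O(\log m)$ are sufficient. For one round and small error $\epsilon\ge 2^{-m}$, the optimal width is $\exp\big(\Theta(\sqrt{m\log(1/\epsilon)}\,\log\log(1/\epsilon))\big)$.

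## 1 Introduction

A graph neural network (GNN) produces one embedding per node, and a graph classifier must turn these embeddings into a single decision. The usual solution is global pooling by a sum, a mean or a maximum. An alternative is to compare the embeddings with learned point clouds (Skianis et al., 2020; Chen et al., 2021; Vincent-Cuaz et al., 2022). Graph Reference Distribution Learning (GRDL) of Wang and Fan (2024) is the simplest such model. It keeps one reference distribution per class and predicts the class of the nearest one, in maximum mean discrepancy (MMD), Wasserstein distance or Sinkhorn divergence.

These models rest on the claim that a reference layer retains what pooling loses. Examples that defeat a fixed mean or maximum do not establish this claim, because a learned node map followed by a sum can approximate every continuous invariant function (Zaheer et al., 2017; Dym and Gortler, 2025). Networks can also pool repeatedly and send each result back to the nodes, as virtual nodes do. A convincing separation must therefore allow arbitrary node maps, arbitrary classifiers and several rounds of pooling.

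We prove such a separation and show that it depends on the choice of distance. Our contributions are as follows.

- We separate Wasserstein references from repeated global pooling.
  - For every fixed number of rounds, beating the constant guess requires width exponential in a power of the reference size (Theorem 3.1).
  - If pooled values have inverse-polynomial precision, the failure occurs on graphs of polynomial size (Theorem 3.2).
  - MMD references, in contrast, are exactly a mean pooling (Proposition 2.2).
- We quantify when pooling does suffice.
  - For one round, we determine the logarithm of the optimal width up to absolute constants, jointly in the reference size and the error (Theorem 3.3).
  - For several rounds, we give a trade-off between depth and width (Theorem 3.4). With Theorem 3.1, it yields a depth separation for pooling networks.

Section 2 sets up the models, Section 3 states and discusses the results, and Section 4 reviews earlier work. All proofs are in the appendix.

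## 2 Proposed Approach

### 2.1 Model Framework

The node embeddings of a graph form a matrix $\mathbf H$ with rows $\mathbf h_1,\dots,\mathbf h_n$. We identify a matrix with the uniform distribution on its rows. A reference layer has references $\mathbf D_1,\dots,\mathbf D_K$, each with $m$ rows called *atoms*. It computes the scores $s_k=-\mathrm{MMD}^2(\mathbf H,\mathbf D_k)$ or $s_k=-W_2^2(\mathbf H,\mathbf D_k)$ and applies a softmax, so only differences of scores matter.

**Definition 2.1 (Pooling network).** An $(r,w)$-*pooling network* computes
$$\mathbf z_t=\operatorname*{POOL}_{v\in[n]}\ \phi_t(\mathbf h_v;\mathbf z_1,\dots,\mathbf z_{t-1})\in\mathbb R^w,\qquad t=1,\dots,r,$$
and outputs $\rho(\mathbf z_1,\dots,\mathbf z_r)$. Each channel is pooled by a mean or a maximum. Each $\phi_t$ is continuous in its first argument. Otherwise $\phi_t$ and $\rho$ are arbitrary, and they may depend on $n$.

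This model covers sums, minima, variances, attention with graph-level queries, and stacked Deep Sets layers. On an edgeless graph with node features $\mathbf H$, it also covers message-passing networks of any depth with continuous updates and $r$ global poolings, counting virtual-node updates. It does not cover sorting or attention between pairs of nodes.

**Proposition 2.2 (MMD references are a mean pooling).** *For every continuous kernel $\kappa$, a $(1,K-1)$-pooling network computes all differences of MMD scores exactly.*

*Proof.* The term $n^{-2}\sum_{v,v'}\kappa(\mathbf h_v,\mathbf h_{v'})$ occurs in every score and cancels. Hence $s_k-s_K$ is the mean over the nodes of $\frac2m\sum_j[\kappa(\mathbf h_v,\mathbf d_{kj})-\kappa(\mathbf h_v,\mathbf d_{Kj})]+c_k$, where $c_k$ depends only on the references. ∎

### 2.2 Design of the References

Let the embeddings lie in $[0,1]^m$, and take $\mathbf D_1=\mathbf I_m$ and $\mathbf D_2=\mathbf 0_{m\times m}$. For a distribution $\mu$ on $[0,1]^m$, define its *assignment value*
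$$U_m(\mu)=\max\big\{\mathbb E[X_J]:\ X\sim\mu,\ J\text{ uniform on }[m]\big\}\in[0,1],$$
where the maximum is over couplings. Expanding the squared distances shows that the Wasserstein scores satisfy
$$s_1-s_2=2U_m(\mathbf H)-1.\tag{1}$$

This example is also the general case. For any reference of size $m$ and any continuous cost $c$ with values in $[0,1]$, replace each node $\mathbf h$ by $(1-c(\mathbf h,\mathbf d_j))_{j\in[m]}$. The transport cost becomes $1-U_m$. Our upper bounds therefore apply to all such references, in every embedding dimension.

## 3 Theoretical Analysis

### 3.1 Preliminaries

**Pooling width.** Let $w_r(m,\epsilon)$ be the least $w$ such that, for every $n$, some $(r,w)$-pooling network is within $\epsilon$ of $U_m$ on all of $[0,1]^{n\times m}$. A constant output achieves $\epsilon=1/2$.

**Conventions.** We write $\log$ for the logarithm to base 2. The networks in our upper bounds use only means and continuous maps, and they do not depend on $n$.

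### 3.2 Main Results

**Theorem 3.1 (Separation from repeated pooling).** *Let $r,w,m\ge1$ and $0<\delta<1/2$ satisfy*
$$\log(w+1)\le 10^{-6}\,(\delta/r)^4\,m^{2/4^r},\tag{2}$$
*and let $n\ge 2m(3rw)^{2r+1}/\delta$. For every $(r,w)$-pooling network there are $\mathbf H^-,\mathbf H^+\in[0,1]^{n\times m}$ that produce exactly the same $\mathbf z_1,\dots,\mathbf z_r$, while*
$$U_m(\mathbf H^-)\le\delta,\qquad U_m(\mathbf H^+)\ge1-\delta.\tag{3}$$

By (1), the reference layer gives these graphs opposite labels with margin at least $1-2\delta$. The largest possible margin is 1.

The proof removes one round at a time. We view a binary node as the set of atoms that it can use. We then encode it as a random node over a larger reference, in such a way that the first pooled vector is the same for every input. The encoding nevertheless almost preserves the assignment value, because the atoms used to disguise a node have little total capacity.

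**Theorem 3.2 (Small graphs at finite precision).** *Assume (2). Suppose all channels are means of functions with values in $[-1,1]$, and each pooled coordinate may be perturbed by at most $\tau$ before it is used. Let*
$$n\ge C\big(\tau^{-2}\log(2rw)+m\delta^{-2}\big),$$
*where $C$ is an absolute constant. Then there are $\mathbf H^\pm\in\{0,1\}^{n\times m}$ satisfying (3), and admissible perturbations under which they produce the same pooled vectors.*

**Theorem 3.3 (Optimal width of one round).** *There is an absolute constant $\epsilon_0>0$ such that, for $2^{-m}\le\epsilon\le\epsilon_0$,*
$$\log w_1(m,\epsilon)=\Theta\Big(\sqrt{m\log(1/\epsilon)}\;\log\log(1/\epsilon)\Big),$$
*with absolute implied constants.*

**Theorem 3.4 (Trading width for rounds).** *For every $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ such that, for $1\le r\le\ln m$,*
$$\log w_r(m,\epsilon)\le C_\epsilon\, m^{C_\epsilon/r}\log m .$$

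### 3.3 Bound Discussion

**I. The distance decides whether pooling is avoided.** With MMD, which is the default in GRDL, the classifier is a mean pooling of a particular node map. With the Wasserstein distance, one reference per class is already beyond every pooling network of constant depth and polynomial width.

**II. Sinkhorn references inherit the separation.** Entropic regularization of strength $\eta$ changes (1) by at most $\eta\ln m$. Indeed, the mutual information of any coupling with a reference is at most $\ln m$, and the graph's self-term in the Sinkhorn divergence cancels. The two graphs therefore keep opposite labels when $\eta\ln m<1-2\delta$.

**III. Pooling depth can save exponentially in width.** For fixed $r$ and fixed $\epsilon<1/2$,
$$\Omega\big(m^{2/4^r}\big)\le\log w_r(m,\epsilon)\le O\big(m^{C_\epsilon/r}\log m\big).$$
Every fixed number of rounds is thus beaten superpolynomially by some larger fixed number. Polynomial width requires at least $(\frac12-o(1))\log\log m$ rounds, and $\lfloor\ln m\rfloor$ rounds suffice.

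**IV. Dependence on graph size.** In exact arithmetic, width $2nm+1$ is universal on $n$ nodes (Dym and Gortler, 2025). The graphs in Theorem 3.1 must therefore grow with $w$. For fixed $r$, the theorem also says that references of size polylogarithmic in $n$ force width $n^{1/(2r+1)-o(1)}$. In Theorem 3.2, $n$ is polynomial in $m$ whenever $1/\tau$ and $1/\delta$ are.

**V. Dependence on scale.** We normalize so that the score difference lies in $[-1,1]$. If the embeddings are divided by $\sqrt m$ to lie in the unit ball, the same lower bounds hold for the transport cost with the errors divided by $\sqrt m$.

## 4 Related Work

Chen et al. (2021) show that Wasserstein prototypes give a universal kernel, whereas inner products of summed embeddings do not. Chen and Wang (2023) approximate Wasserstein distances by pooling with width independent of $n$. Their width is a covering number, which is exponential in the dimension. For a fixed reference, Theorem 3.3 replaces it by a tight bound that does not involve the dimension.

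Wagstaff et al. (2022) and Syed, Nambiar and Siegel (2026) prove that universality with one round requires width $n$ and $d(n-1)$, respectively, where $d$ is the embedding dimension. Zweig and Bruna (2022) obtain an exponential separation for one round under analytic activations. Bhattacharyya (2026) proves parameter lower bounds nearly linear in the input size for stacked Deep Sets with noisy sums. To our knowledge, Theorem 3.1 is the first superpolynomial separation of a transport readout from pooling with unrestricted continuous node maps, even for one round.

A mean-pooled channel is a statistical query with an exact answer. The closest lower bound in that language is due to Dagan and Feldman (2020). They use moment matching and a hidden shift to defeat one round of queries for convex learning problems, and they ask about more rounds. Round elimination gives $\Omega(\log\log m)$ lower bounds for matching in communication and streaming models (Alon et al., 2015; Assadi et al., 2025). There the messages or the memory are bounded by a fixed polynomial in $m$, whereas our width may be superpolynomial.

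Several of our tools have earlier sources.

- Lemma B.1 is a form of the pattern matrix method (Sherstov, 2011), with an added correction that makes indistinguishability exact. The exponent $\sqrt m$ goes back to Razborov's (2003) bound for set disjointness.
- Hiding a bit from low-degree tests while letting OR recover it is the secret sharing of Bogdanov et al. (2016).
- Lemma B.3 is in the spirit of averaging sets (Seymour and Zaslavsky, 1984) and of sums of continua (Banakh et al., 2019).
- The harmonic weights in Section B.5 come from the analysis of triangular truncation (Kwapień and Pełczyński, 1970).
- The product of Chebyshev polynomials in Section B.6 follows Kahn, Linial and Samorodnitsky (1996) and Sherstov (2018).
- Theorem 3.4 adapts the box-constrained steps of Cohen et al. (2017) and Allen-Zhu et al. (2017). Logarithmically many iterations at fixed error are familiar from Sinkhorn's algorithm (Altschuler et al., 2017).

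## 5 Conclusions

A Wasserstein reference layer computes a function that global pooling of constant depth cannot approximate at polynomial width, whereas an MMD reference layer is itself a pooling. We determined the cost of one round up to constants in the exponent.

For several rounds the exponents do not match, and the number of rounds needed at polynomial width remains between $\log\log m$ and $\log m$. Our results are asymptotic and concern worst-case inputs. They make no prediction about accuracy on particular benchmarks.

## References

- Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.
- N. Alon, N. Nisan, R. Raz, O. Weinstein. Welfare maximization with limited interaction. FOCS, 2015.
- J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- S. Assadi, S. Behnezhad, C. Konrad, K. Naidu, J. Sundaresan. Settling the pass complexity of approximate matchings in dynamic graph streams. SODA, 2025.
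- T. Banakh, E. Jabłońska, W. Jabłoński. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. Topol. Methods Nonlinear Anal., 2019.
- D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.
- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.
- B. Chen, G. Bécigneul, O.-E. Ganea, R. Barzilay, T. Jaakkola. Optimal transport graph neural networks. arXiv:2006.04804, 2021.
- S. Chen, Y. Wang. Neural approximation of Wasserstein distance via a universal architecture for symmetric and factorwise group invariant functions. arXiv:2308.00273, 2023.
- M. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
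- Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
- R. de Wolf. A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions. Quantum Inf. Comput., 2008.
- N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. Found. Comput. Math., 2025.
- J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. Combinatorica, 1996.
- S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.
- T. Lee, A. Shraibman. An approximation algorithm for approximation rank. CCC, 2009.
- A. Razborov. Quantum communication complexity of symmetric predicates. Izv. Math., 2003.
- P. Seymour, T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. Adv. Math., 1984.
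- A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
- A. Sherstov. Algorithmic polynomials. STOC, 2018.
- K. Skianis, G. Nikolentzos, S. Limnios, M. Vazirgiannis. Rep the set: neural networks for learning set representations. AISTATS, 2020.
- A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
- C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, N. Courty. Template based graph neural network with optimal transport distances. NeurIPS, 2022.
- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. JMLR, 2022.
- Z. Wang, J. Fan. Graph classification via reference distribution learning: theory and practice. arXiv:2408.11370, 2024.
- M. Zaheer et al. Deep sets. NeurIPS, 2017.
- A. Zweig, J. Bruna. Exponential separations in symmetric neural networks. NeurIPS, 2022.

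# Appendix

## A Proof Setups

Distributions of nodes are finitely supported. We write $\mu(f)=\int f\,d\mu$, and TV denotes total variation distance.

**Duality.** For a price vector $g\in\mathbb R^m$, put $F_g(x)=\max_j(x_j-g_j)$ and $\bar g=\frac1m\sum_jg_j$. Linear programming duality gives
$$U_m(\mu)=\min_{g}\ \{\mu(F_g)+\bar g\}.\tag{4}$$
A coupling and a price vector are both optimal if and only if $X_J-g_J=F_g(X)$ almost surely. We call this *complementary slackness*.

Shifting $g$ to have minimum 0, and then truncating it at 1, does not increase the objective. So we may restrict (4) to $g\in[0,1]^m$ with $\min_jg_j=0$. For such $g$ we have $0\le F_g\le1$. Hence
$$|U_m(\mu)-U_m(\mu')|\le \mathrm{TV}(\mu,\mu').\tag{5}$$

**Schemes.** An $(r,w)$-*scheme* maps $\mu$ to the *transcript* $(a_1,\dots,a_r)$, where
$$a_t=\mu\big(\psi_t(\cdot\,;a_1,\dots,a_{t-1})\big)\in\mathbb R^w$$
and the $\psi_t$ are arbitrary functions. We prove lower bounds for schemes first, and transfer them to networks in Section B.3.

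**Gadgets.** A *gadget* consists of a finite set $\Omega$, a random key $T$ with finitely many values, and probability measures $\lambda_T^0,\lambda_T^1$ on $\Omega$. For $\zeta\in\mathbb C$, put $\lambda_T^\zeta=(1-\zeta)\lambda_T^0+\zeta\lambda_T^1$. The gadget has *radius* $R>1$ if
$$\mathbb E_T|\lambda_T^\zeta(v)|^2\le\|v\|^2\qquad\text{for all }v:\Omega\to\mathbb C\text{ and }|\zeta|\le R.$$
Here $\|\cdot\|$ is the $L^2$ norm under the uniform distribution.

## B Proofs of the Theorems and Lemmas

### B.1 Hiding from one round

**Lemma B.1.** *Fix a gadget of radius $R$. Let $(P_y)_{y\in\mathcal Y}$ be finitely many probability measures on $[0,1]^N$ with the same moments of total degree less than $k$. For keys $\mathbf T=(T_1,\dots,T_N)$, define*
$$\nu_{y,\mathbf T}=\int\bigotimes_{i=1}^N\lambda^{p_i}_{T_i}\,dP_y(p).$$
*For every $\psi:\Omega^N\to\mathbb R^w$ there are keys $\mathbf T$ and probability measures $\tilde\nu_y$ on $\Omega^N$ such that $\tilde\nu_y(\psi)$ does not depend on $y$, and*
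$$\mathrm{TV}(\tilde\nu_y,\nu_{y,\mathbf T})\le2|\mathcal Y|\sqrt{w+1}\,R^{-k}\qquad\text{for all }y.$$

*Proof.* Let $A_\zeta$ map $v$ to the function $T\mapsto\lambda_T^\zeta(v)$. This operator is affine in $\zeta$, and it is a contraction between Hilbert spaces for $|\zeta|\le R$. Draw the keys independently, fix $y_0\in\mathcal Y$, and put
$$Q_y(\zeta)=\int\bigotimes_iA_{\zeta p_i}\,d(P_y-P_{y_0})(p).$$
Tensor products of contractions are contractions, so $\|Q_y(\zeta)\|\le2$ for $|\zeta|\le R$. The coefficient of $\zeta^j$ is the integral of a polynomial of degree $j$ in $p$, so it vanishes for $j<k$. The maximum principle for $\zeta^{-k}Q_y(\zeta)$ now gives $\|Q_y(1)\|\le2R^{-k}$. That is,
$$\mathbb E_{\mathbf T}\,|(\nu_{y,\mathbf T}-\nu_{y_0,\mathbf T})(v)|^2\le4R^{-2k}\|v\|^2.\tag{6}$$

Let $V$ be spanned by the constant 1 and the coordinates of $\psi$, and let $(v_l)$ be a real orthonormal basis of $V$. Let $\sigma_y$ be the signed measure whose density with respect to the uniform distribution is
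$$\sum_l(\nu_{y,\mathbf T}-\nu_{y_0,\mathbf T})(v_l)\,v_l .$$
It agrees with $\nu_{y,\mathbf T}-\nu_{y_0,\mathbf T}$ on $V$. In particular, its total mass is zero.

By (6) and Cauchy–Schwarz, $\mathbb E_{\mathbf T}\|\sigma_y\|_1\le2\sqrt{w+1}\,R^{-k}$. Fix keys for which $\xi:=\sum_y\|\sigma_y\|_1\le2|\mathcal Y|\sqrt{w+1}\,R^{-k}$, and set
$$\tilde\nu_y=\frac{\nu_{y,\mathbf T}-\sigma_y+\sum_{y'}|\sigma_{y'}|}{1+\xi}.$$
This is a probability measure, and its integrals of functions in $V$ do not depend on $y$. It dominates $\nu_{y,\mathbf T}/(1+\xi)$, so its distance from $\nu_{y,\mathbf T}$ is at most $\xi$. ∎

### B.2 Removing one round

**Lemma B.2.** *Let $q\ge2$ and $\ell$ be integers with $2^\ell\ge2q\sqrt{w+1}$, and put $m'=18q^3m^2(m+\ell)^2$. For every $\psi:\{0,1\}^{m'}\to\mathbb R^w$ there are distributions $\tilde\nu_y$ on $\{0,1\}^{m'}$, indexed by $y\in\{0,1\}^m$, such that:*

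1. *$\tilde\nu_y(\psi)$ does not depend on $y$;*
2. *every distribution $\mu$ on $\{0,1\}^m$ satisfies $\big|U_{m'}\big(\sum_y\mu(y)\tilde\nu_y\big)-U_m(\mu)\big|\le3/q$.*

*Proof.* Put $k=m+\ell$, $S=2q^2mk^2$, $\theta=q/S$ and $\eta=1/(qm)$. Then $2k^2\theta=\eta$ and $m'=m\cdot S\cdot9q$.

*The gadget.* Let $\Omega=[9q]$, and let $T$ be a uniformly random subset of size 9. Let $\lambda^0_T$ be uniform on $T$, and let $\lambda_T^1$ be uniform on $\Omega$. If $v$ has mean $\bar v$, then
$$\lambda_T^\zeta(v)=\bar v+(1-\zeta)\lambda_T^0(v-\bar v).$$
The random variable $\lambda_T^0(v-\bar v)$ is an average of 9 samples without replacement. It has mean zero and second moment at most $\|v-\bar v\|^2/9$. Since $|1-\zeta|\le3$ for $|\zeta|\le2$, the gadget has radius 2.

*Matching moments.* Markov's inequality states that $\|f'\|_\infty\le2k^2\|f\|_\infty$ on $[0,1]$ for polynomials $f$ of degree at most $k$. Hence $|f(\theta)-f(0)|\le\eta\|f\|_\infty$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,1]$, of norm at most $\eta$, with $\sigma(f)=f(\theta)-f(0)$ for all these $f$. Taking $f=1$ shows that $\sigma_+$ and $\sigma_-$ have equal mass.

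Let $P^0$ and $P^1$ be the normalizations of $\delta_0+\sigma_+$ and $\delta_\theta+\sigma_-$. They have the same moments up to degree $k$, and
$$P^0(\{0\})\ge1-\eta,\qquad P^1(\{\theta\})\ge1-\eta.$$

*The encoding.* Use one gadget for each cell $(i,l)\in[m]\times[S]$. Given $y$, draw $p_i\sim P^{y_i}$ independently, and give every cell in row $i$ the parameter $p_i$. The resulting laws $P_y$ on $[0,1]^{mS}$ have the same moments of total degree less than $k$.

Index the $m'$ atoms by $[m]\times[S]\times\Omega$. Identify $\omega\in\Omega^{mS}$ with the indicator vector of the set of all $(i,l,\omega_{il})$. Lemma B.1 gives keys $\mathbf T$ and measures $\tilde\nu_y$ that satisfy assertion 1, with
$$\mathrm{TV}(\tilde\nu_y,\nu_{y,\mathbf T})\le2^{m+1-k}\sqrt{w+1}\le1/q.$$
By (5), it remains to show that $\nu=\sum_y\mu(y)\nu_{y,\mathbf T}$ satisfies $|U_{m'}(\nu)-U_m(\mu)|\le2/q$.

A sample $X\sim\nu$ is generated as follows. Draw $Y\sim\mu$ and then the $p_i$. Declare each cell of row $i$ *fresh* independently with probability $p_i$. Draw $\omega_{il}$ uniformly from $\Omega$ in fresh cells, and uniformly from $T_{il}$ in the other cells.

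*Upper bound on the value.* Take an optimal coupling $(X,J)$ for $\nu$, and write $J=(I,l,a)$. Draw the hidden variables of the construction from their conditional law given $X$. If $X_J=1$ and $a\notin T_{Il}$, then the cell $(I,l)$ is fresh, so $p_I>0$. Therefore, almost surely,
$$X_J\le Y_I+\mathbf 1[a\in T_{Il}]+\mathbf 1[\exists i:\ Y_i=0,\ p_i>0].$$
Since $Y\sim\mu$ and $J$ is uniform, taking expectations gives
$$U_{m'}(\nu)\le U_m(\mu)+1/q+m\eta=U_m(\mu)+2/q.$$

*Lower bound on the value.* Take an optimal coupling $(Y,I)$ for $\mu$, and generate $X$ from $Y$. If row $I$ has a fresh cell, choose one such cell $(I,l)$ uniformly and put $J=(I,l,\omega_{Il})$. Otherwise put $J=(I,l,a)$ with $(l,a)$ uniform.

The cells of a row are treated symmetrically, and fresh entries are uniform, so $J$ is uniform. Given $Y_I=1$, row $I$ has no fresh cell with probability at most $\eta+(1-\theta)^S\le\eta+e^{-q}\le2/q$. Hence $U_{m'}(\nu)\ge U_m(\mu)-2/q$. ∎

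### B.3 From distributions to graphs

Let $\mathcal X=[0,1]^m$. The next lemma supplies a few nodes that can absorb a rounding error exactly.

**Lemma B.3.** *For every continuous $\Phi:\mathcal X\to\mathbb R^W$ there is a multiset $A\subset\mathcal X$ of $N=8W^2$ points with two properties:*

1. *$A$ contains a maximizer of every coordinate of $\Phi$;*
2. *for every $y\in\operatorname{conv}\Phi(\mathcal X)$, the vector $\sum_{x\in A}\Phi(x)-y$ is a sum of $N-1$ values of $\Phi$.*

*Proof.* Let $d\le W$ be the dimension of the span of $\Phi(\mathcal X)-\Phi(\mathcal X)$. The case $d=0$ is trivial. Choose differences $v_i=\Phi(a_i)-\Phi(b_i)$, $i\in[d]$, that span the largest possible volume, and use them as a basis. By Cramer's rule, every difference of two values of $\Phi$ has coordinates in $[-1,1]$.

Put $M=2W+1$. For $u\in[0,2M]$ with fractional part $\{u\}$, define
$$\Gamma_i(u)=\lfloor u\rfloor v_i+\Phi\big(b_i+\{u\}(a_i-b_i)\big)-\Phi(b_i).$$
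This function is continuous and satisfies $\|\Gamma_i(u)-uv_i\|_\infty\le2$. Moreover, $\Gamma_i(u)+2M\Phi(b_i)$ is a sum of $2M$ values of $\Phi$.

Let $\Gamma(\mathbf u)=\sum_i\Gamma_i(u_i)$, so that $\|\Gamma(\mathbf u)-\mathbf u\|_\infty\le2W$. For $\mathbf c\in[M-1,M+1]^d$, the map $\mathbf u\mapsto\mathbf c+\mathbf u-\Gamma(\mathbf u)$ sends $[0,2M]^d$ into itself. By Brouwer's theorem, $\mathbf c$ is a value of $\Gamma$.

Let $A_0$ consist of $M$ copies of each $a_i$ and each $b_i$, and one arbitrary point $x_0$. Then
$$\sum_{x\in A_0}\Phi(x)-y=2M\sum_i\Phi(b_i)+\Big(M\sum_iv_i+\Phi(x_0)-y\Big).$$
The bracket lies in $[M-1,M+1]^d$, so the right side is a sum of $2Md=|A_0|-1$ values of $\Phi$. Finally, add the $W$ maximizers and pad with arbitrary points. This is possible because $2MW+1+W\le8W^2$. ∎

**Lemma B.4.** *Let $0<\alpha<1$ and $n\ge m(3rw)^{2r+1}/\alpha$. For every $(r,w)$-pooling network on $n$ nodes there is an $(r,w)$-scheme with the following property. For each $\mu$ there is $\mathbf H\in\mathcal X^n$ with $|U_m(\mathbf H)-U_m(\mu)|\le\alpha$ whose pooled vectors depend only on the transcript of $\mu$.*

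*Proof.* Put $W=rw$, $N=8W^2$, $j=W+m+1$, $n_0=jN^r$ and $n_1=n-n_0$. Then $n_0\le m(3W)^{2r+1}\le\alpha n$.

*The scheme.* At round $t$, the scheme has already computed $\mathbf z_1,\dots,\mathbf z_{t-1}$. Write $\phi_t$ for $\phi_t(\cdot\,;\mathbf z_1,\dots,\mathbf z_{t-1})$. Let $\Phi_t=(\phi_1,\dots,\phi_t)$, padded with zeros to $W$ coordinates, and let $A_t$ be its multiset from Lemma B.3.

The scheme maintains a multiset $B_t$ of $n_0$ points that contains $jN^{r-t}$ disjoint copies of $A_t$. For $t=1$, these copies make up all of $B_1$. For $t>1$, Lemma B.3 lets us replace a copy of $A_{t-1}$ by $N$ points with the same $\Phi_{t-1}$-sum, one of which we may prescribe. Doing this for all $jN^{r-t+1}$ copies plants $jN^{r-t}$ copies of $A_t$, and defines $B_t$. All choices are fixed functions of $\mathbf z_1,\dots,\mathbf z_{t-1}$. By construction,
$$\textstyle\sum_{B_r}\phi_t=\sum_{B_t}\phi_t\qquad\text{for all }t.\tag{7}$$

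The scheme queries $\mu(\phi_t)$. It defines the mean channels of $\mathbf z_t$ by $\big(n_1\mu(\phi_t)+\sum_{B_t}\phi_t\big)/n$, and the max channels by $\max_{\mathcal X}\phi_t$.

*The graph.* Take an optimal coupling $(X,J)$ for $\mu$. The vector $(\Phi_r(X),X_J,e_J)$ lies in an affine space of dimension $W+m$. By Carathéodory's theorem, some distribution on at most $j$ pairs from the support of the coupling gives this vector the same mean. Its first marginal $\mu'$ satisfies $\mu'(\Phi_r)=\mu(\Phi_r)$. Complementary slackness gives $U_m(\mu')=U_m(\mu)$.

Take $\lceil n_1\mu'(x)\rceil$ copies of each $x$ in the support of $\mu'$. Rounding adds an integer mass $e<j$. It adds $ey$ to the $\Phi_r$-sum, for some $y\in\operatorname{conv}\Phi_r(\mathcal X)$. Now add $B_r$, and replace each of $e$ copies of $A_r$ by $N-1$ points with $\Phi_r$-sum $\sum_{A_r}\Phi_r-y$.

The resulting multiset $\mathbf H$ has $n$ points and contains an intact copy of $A_r$. Its $\Phi_r$-sum is $n_1\mu(\Phi_r)+\sum_{B_r}\Phi_r$. By (7) and induction on $t$, the network computes $\mathbf z_1,\dots,\mathbf z_r$ on $\mathbf H$. The distribution of $\mathbf H$ dominates $(n_1/n)\mu'$, so (5) completes the proof. ∎

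### B.4 Proofs of Theorems 3.1 and 3.2

**Lemma B.5.** *Assume (2). For every $(r,w)$-scheme there are distributions $\mu^\pm$ on $\{0,1\}^m$ with the same transcript such that $U_m(\mu^-)\le\delta/2$ and $U_m(\mu^+)\ge1-\delta/2$.*

*Proof.* Put $q=\lceil8r/\delta\rceil\le9r/\delta$ and $\ell=\lceil\log(2q\sqrt{w+1})\rceil\le2q\log(w+1)$. Define $m_0=1$ and $m_{t+1}=18q^3m_t^2(m_t+\ell)^2$.

We claim that every $(t,w)$-scheme on $\{0,1\}^{m_t}$ gives the same transcript to two distributions with values at most $3t/q$ and at least $1-3t/q$. For $t=0$, take the point masses at 0 and 1.

Given a scheme with $t+1$ rounds, apply Lemma B.2 to its first query. On inputs of the form $\sum_y\mu(y)\tilde\nu_y$, the first answer is constant. Each later query $\psi$ acts on $\mu$ as the query $y\mapsto\tilde\nu_y(\psi)$. The remaining rounds therefore form a $(t,w)$-scheme on $\{0,1\}^{m_t}$. Encode the two distributions that the induction hypothesis provides for this scheme. Their values change by at most $3/q$, which proves the claim.

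Let $A=72q^3$. Then $Am_1\le(A\ell)^2$. For $t\ge1$ we have $m_t\ge\ell$, so $Am_{t+1}\le(Am_t)^4$. By (2),
$$A\ell\le144\cdot9^4\,(r/\delta)^4\log(w+1)\le m^{2/4^r}.$$
It follows that $qm_r\le Am_r\le(A\ell)^{4^r/2}\le m$.

Embed $\{0,1\}^{m_r}$ in $\{0,1\}^m$ by repeating every coordinate $\lfloor m/m_r\rfloor$ times and padding with zeros. This changes assignment values by at most $m_r/m\le1/q$. Applying the claim to the scheme composed with this embedding gives total error $(3r+1)/q\le\delta/2$. ∎

*Proof of Theorem 3.1.* Apply Lemma B.4 with $\alpha=\delta/2$, and apply Lemma B.5 to the resulting scheme. The graphs associated with $\mu^\pm$ have the required properties. ∎

*Proof of Theorem 3.2.* A network with only mean channels is itself a scheme. Take $\mu^\pm$ from Lemma B.5, and let $\mathbf H^\pm$ consist of $n$ independent samples from $\mu^\pm$. The common transcript fixes $rw$ functions with values in $[-1,1]$. By Hoeffding's inequality, with probability at least $3/4$ all their sample means on both graphs are within $\tau$ of the transcript. Admissible perturbations then reproduce this transcript, round by round.

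It remains to control the value of a sample $\mathbf H$ from a distribution $\mu$. An optimal price vector $g$ for $\mu$ gives $U_m(\mathbf H)-U_m(\mu)\le\mathbf H(F_g)-\mu(F_g)$. For the other direction, sample pairs $(X^v,J_v)$ from an optimal coupling. Then $U_m(\mathbf H)$ is at least $\frac1n\sum_vX^v_{J_v}$ minus the total variation distance between the empirical law of the $J_v$ and the uniform law. That distance has expectation at most $\frac12\sqrt{m/n}$.

Consequently $\mathbb E|U_m(\mathbf H)-U_m(\mu)|\le2\sqrt{m/n}$. For large $C$, both graphs satisfy (3) with probability at least $3/4$. The two events therefore intersect. ∎

### B.5 Proof of the lower bound in Theorem 3.3

We use two known facts.

- For $2\le h\le S$, the least degree of a polynomial that is within $2^{-h}$ of OR on $\{0,1\}^S$ is $\Theta(\sqrt{Sh})$ (Buhrman et al., 1999; de Wolf, 2008).
- The classical sine sums satisfy $|\sum_{l=1}^L\sin(l\vartheta)/l|\le2$ for all $L$ and all real $\vartheta$.

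Put $b=\log(1/\epsilon)$, $h=\lfloor b/8\rfloor$, $L=2^h$ and $S=\lfloor m/8\rfloor$. For small $\epsilon_0$ we have $30\le h\le S$ and $S\ge m/16$. Let $k=\Theta(\sqrt{Sh})$ be the degree in the first fact.

Linear programming duality gives distributions $P_+,P_-$ on $\{0,1\}^S$ with the same moments of degree less than $k$, and with
$$P_+(\mathrm{OR})-P_-(\mathrm{OR})\ge2/L.$$
After averaging over permutations of the coordinates, both are exchangeable.

*A gadget of radius $\Omega(h)$.* Let $\Omega=\{1,2\}\times\mathbb Z_{4L}$, and let $T=(t_1,t_2)$ be uniform on $\mathbb Z_{4L}^2$. Put $\Lambda=\sum_{l\le L}1/l$, and let $\Delta$ equal $l\in[L]$ with probability $1/(l\Lambda)$. With $a$ uniform on $\{1,2\}$, let $\lambda_T^1$ and $\lambda_T^0$ be the laws of $(a,t_a+\Delta)$ and $(a,t_a-\Delta)$.

Expand $v(a,u)=\sum_\vartheta\hat v_a(\vartheta)e^{\mathrm i\vartheta u}$ in the characters of $\mathbb Z_{4L}$. Then
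$$\lambda_T^\zeta(v)=\frac12\sum_{a,\vartheta}\hat v_a(\vartheta)\,\chi(\vartheta)\,e^{\mathrm i\vartheta t_a},\qquad \chi(\vartheta)=\mathbb Ee^{-\mathrm i\vartheta\Delta}+2\mathrm i\zeta\,\mathbb E\sin(\vartheta\Delta).$$
We have $\chi(0)=1$. For $|\zeta|\le\Lambda/10$ we also have $|\chi|\le1+4|\zeta|/\Lambda\le\sqrt2$. By orthogonality,
$$\mathbb E_T|\lambda_T^\zeta(v)|^2\le\Big|\frac12\sum_a\hat v_a(0)\Big|^2+\frac12\sum_a\sum_{\vartheta\ne0}|\hat v_a(\vartheta)|^2\le\|v\|^2.$$
So the gadget has radius $R=\Lambda/10\ge h/15$.

*Nodes.* Label $4S$ atoms by $(i,a,c)\in[S]\times\{1,2\}\times\{0,1\}$. Call the remaining atoms *spare*; there are at least $m/2$ of them. Given $((a_i,u_i))_{i\le S}\in\Omega^S$, write $u_i=2Lc_i+y_i$ with $c_i\in\{0,1\}$ and $0\le y_i<2L$. The corresponding node has coordinate $(y_i+L)/(4L)$ at atom $(i,a_i,c_i)$ for each $i$, and zero elsewhere. This map does not depend on the keys.

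Suppose that
$$64L^2\sqrt{w+1}\le R^k,\tag{8}$$
and fix a $(1,w)$-scheme. Lemma B.1 gives keys $(t_{i,a})$, the associated measures $\nu_\pm$, and measures $\tilde\nu_\pm$ with equal transcripts such that $\mathrm{TV}(\tilde\nu_\pm,\nu_\pm)\le1/(16L^2)$.

*Prices.* Let $t_{i,a,c}\in[-L,3L)$ be the integer congruent to $t_{i,a}-2Lc$ modulo $4L$. Put
$$g_{i,a,c}=\frac{t_{i,a,c}+L}{4L},\qquad g'_{i,a,c}=g_{i,a,c}+\frac1{4L},$$
and give spare atoms price zero in both vectors. Then $g,g'\in[0,1]^m$.

If $u_i\equiv t_{i,a_i}\pm\Delta_i$, then $y_i\mp\Delta_i$ lies in $[-L,3L)$ and hence equals $t_{i,a_i,c_i}$. So the node's coordinate at that atom, minus its price in $g$, is $\pm\Delta_i/(4L)$. A node $x$ generated from $p\in\{0,1\}^S$ therefore satisfies
$$F_g(x)-F_{g'}(x)=\frac{\mathrm{OR}(p)}{4L}.$$
It follows that some $g^*\in\{g,g'\}$ has $|\nu_+(F_{g^*})-\nu_-(F_{g^*})|\ge1/(4L^2)$.

*Making the prices optimal.* Regard $g^*$ itself as a node, and put $\mu_\pm=\frac1{16}\nu_\pm+\frac{15}{16}\delta_{g^*}$. We construct a coupling for $\mu_\pm$.

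Send a node $x$ of $\nu_\pm$ to a uniformly chosen maximizer of $x_j-g_j^*$ if $F_{g^*}(x)>0$. Otherwise send it to a uniformly chosen spare atom. By exchangeability, the atoms with a given first index $i$ receive total mass at most $1/(16S)\le1/m$. Each spare atom receives mass at most $1/(8m)$. Fill all remaining capacity with the node $g^*$, for which every atom is a maximizer.

Complementary slackness gives $U_m(\mu_\pm)=\frac1{16}\nu_\pm(F_{g^*})+\overline{g^*}$. The two values thus differ by at least $1/(64L^2)$.

Now replace $\nu_\pm$ by $\tilde\nu_\pm$ in $\mu_\pm$. The transcripts become equal, and by (5) each value moves by at most $1/(256L^2)$. The remaining gap is at least $1/(128L^2)\ge\epsilon^{1/4}/128$, which exceeds $4\epsilon$ for small $\epsilon_0$.

By Lemma B.4 with $\alpha=\epsilon$, every $(1,w)$-pooling network on sufficiently many nodes then confuses two graphs whose values differ by more than $2\epsilon$. Hence (8) fails for $w=w_1(m,\epsilon)$, which means
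$$\tfrac12\log(w+1)>k\log(h/15)-2h-6.$$
Since $k=\Omega(\sqrt{Sh})=\Omega(h)$, the right side is $\Omega(\sqrt{mb}\log b)$ once $\epsilon_0$ is small enough. ∎

### B.6 Proof of the upper bound in Theorem 3.3

We show that all the functions $F_g$ lie close to one space of small dimension.

For a matrix $M$, let $\gamma_2(M)$ be the least value of $\max_x\|u_x\|\max_g\|v_g\|$ over factorizations $M_{xg}=\langle u_x,v_g\rangle$. This is a norm, and it is submultiplicative under entrywise products. By random projection, a matrix with at most $N$ rows and columns is entrywise within $\xi$ of a matrix of rank $O(\gamma_2(M)^2\xi^{-2}\log N)$ (Lee and Shraibman, 2009).

Put $b=\lceil\log(1/\epsilon)\rceil+2$, $L=2^b$ and $b'=\min(b,m)$. Note that $b'\ge b/4$.

*A polynomial.* For $y\in(0,1]$, let $d=\lceil2/\sqrt y\rceil$ and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Define
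$$f_y(u)=\mathsf T_d\Big(1-\frac{1-\cos(\pi/2d)}{y}\,u\Big),\qquad \tilde f_y(u)=\frac{1-\mathsf T_d(1-u)}{d^2u}.$$
Both are polynomials that equal 1 at $u=0$. Both are bounded by 1 in absolute value on $[0,1]$, because $1-\cos(\pi/2d)\le y$ and $|\mathsf T_d'|\le d^2$ on $[-1,1]$. Moreover, $f_y(y)=0$, and $|\tilde f_y|\le1/2$ on $[y,1]$.

The product $f=(\tilde f_{b'/m})^b\prod_{i\le b'}f_{i/m}$ has degree $k=O(\sqrt{mb})$. It satisfies $f(0)=1$ and $|f(i/m)|\le1/L$ for all $i\in[m]$.

Since $|f|\le1$ on $[0,1]$, its coefficients in the basis $\mathsf T_j(2u-1)$ are at most 2 in absolute value. The monomial coefficients of $\mathsf T_j(2u-1)$ have absolute sum $|\mathsf T_j(-3)|\le6^j$. So the monomial coefficients of $f$ have absolute sum at most $3\cdot6^k$.

*A matrix of low rank.* Let $x$ and $g$ range over the grid $\{0,1/L,\dots,1\}^m$, with $\min_jg_j=0$. Define
$$N_l(x,g)=\frac1m\,\#\{j:Lx_j>Lg_j+l\},\qquad\text{so that}\qquad F_g(x)=\frac1L\sum_{l=0}^{L-1}\mathbf 1[N_l(x,g)>0].$$
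Split a comparison of two $(b+1)$-bit integers according to the first bit where they differ. This writes it as a sum of $b+1$ matrices of $\gamma_2$ norm at most 1. Hence $\gamma_2(N_l)\le b+1$.

The matrix $\frac1L\sum_l(1-f(N_l))$, with $f$ applied entrywise, is within $1/L$ of $F_g(x)$. Its $\gamma_2$ norm is at most $4(6b+6)^k$. Random projection therefore gives vectors $\phi(x),a_g\in\mathbb R^w$ with
$$|F_g(x)-\langle a_g,\phi(x)\rangle|\le2/L,\qquad\log w=O(k\log b+b+\log m)=O(\sqrt{mb}\log b).$$

*The network.* Extend $\phi$ to $[0,1]^m$ by multilinear interpolation. This adds error at most $1/L$, since $F_g$ is 1-Lipschitz in the maximum norm. Pool $\phi$ by the mean, and output $\rho(\mathbf z)=\min_g\{\langle a_g,\mathbf z\rangle+\bar g\}$. Rounding optimal prices up to the grid costs at most $1/L$ in (4). The total error is at most $4/L\le\epsilon$. ∎

### B.7 Proof of Theorem 3.4

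Put $\beta=4\ln m/\epsilon$, $\gamma=\min\{1,r^{-1}\ln(16/\epsilon)\}$ and $\xi=\gamma\epsilon/16$. Then $(1-\gamma)^r\le\epsilon/16$. Also $1/(4\beta)\le\xi$, because $\gamma\ge1/r\ge1/\ln m$. Define
$$Z_g(x)=\sum_je^{\beta(x_j-g_j)},\qquad\Psi(g)=\bar g+\beta^{-1}\mu(\ln Z_g).$$
The function $\Psi$ is convex and 2-Lipschitz in the maximum norm. It exceeds the objective in (4) by an amount in $[0,\epsilon/4]$. Fix a finite $(\epsilon/8)$-net $G$ of $[0,1]^m$. Then $\Psi^*:=\min_G\Psi\le U_m(\mu)+\epsilon/2$.

*One round.* Given current prices $g\in[0,1]^m$, put $g^u=(1-\gamma)g+\gamma u$ for $u\in G$. Let $\pi_j(x)=e^{\beta(x_j-g_j)}/Z_g(x)$ and $M=e^{\beta\gamma}$. The ratio
$$y=\frac{Z_{g^u}(x)}{Z_g(x)}=\sum_j\pi_j(x)\,e^{\beta(g_j-g^u_j)}$$
is linear in $\pi(x)$ and lies in $[1/M,M]$. Truncate the series $\ln y=\ln M-\sum_{i\ge1}(1-y/M)^i/i$ after $k=\lceil M^2\ln(4M^2)\rceil$ terms. The error is at most $M^2e^{-k/M^2}\le1/4$.

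Pool $\ln Z_g$ and all monomials of degree at most $k$ in $\pi$. This uses at most $(m+1)^k+1$ channels. It yields estimates $\hat\Psi_u$ with $|\hat\Psi_u-\Psi(g^u)|\le\xi$ for all $u\in G$.

Let the new prices $g^+$ be the average of the $g^u$ with weights proportional to $(\min_{u'}\hat\Psi_{u'}+\xi-\hat\Psi_u)_+$. These weights are continuous in the pooled vectors. Put $E=\min_u\hat\Psi_u+2\xi$. Convexity gives
$$\Psi(g^+)\le E\le\min_u\Psi(g^u)+3\xi\le(1-\gamma)\Psi(g)+\gamma\Psi^*+3\xi.$$

*All rounds.* Start from $g=0$, and output the value $E$ of round $r$. Iterating the last inequality gives
$$U_m(\mu)\le E\le\Psi^*+2(1-\gamma)^r+3\xi/\gamma\le U_m(\mu)+\epsilon.$$
Finally, $M\le m^{4\ln(16/\epsilon)/(\epsilon r)}$, so the logarithm of the width is at most $C_\epsilon m^{C_\epsilon/r}\log m$. ∎
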